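# Max-Min Aggregation of Real-Valued Classes: Nearly Optimal Fat-Shattering Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the fat-shattering dimension can grow when $k$ real-valued function classes are combined by a maximum of minima. Let $D$ be the sum of their dimensions at scale $\gamma$. Attias and Kontorovich asked whether the aggregated class has dimension $O(D\ln k)$ at the same scale. For max-min rules, existing results give $O(D\ln^2 k)$. We prove the bound $O(D\ln k\,\ln\ln k)$, with no boundedness assumption and no loss in the scale. This answers the question for max-min rules up to the factor $\ln\ln k$. The bound also holds for polynomially many overlapping minima, and the extra factor disappears when each minimum has boundedly many arguments. The main ingredient is a one-sided compression theorem for partial concept classes.

## 1 Introduction

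Many predictors are built by taking *maxima* and *minima* of simpler functions. Examples include piecewise linear models, polytope classifiers, worst-case losses in robust learning, and the objectives of clustering and manifold fitting. For binary classes the cost of such constructions is well understood: combining $k$ classes multiplies their total VC dimension by at most $O(\ln k)$. In this paper we ask whether real-valued classes behave in the same way.

We work in the setting of Attias and Kontorovich (2024). For classes $\mathcal F_1,\dots,\mathcal F_k\subseteq\mathbb R^{\mathcal X}$ and a rule $G:\mathbb R^k\to\mathbb R$, the aggregated class is
$$G(\mathcal F_1,\dots,\mathcal F_k)=\{x\mapsto G(f_1(x),\dots,f_k(x)) : f_i\in\mathcal F_i\}.$$
Complexity is measured by the fat-shattering dimension $\mathrm{fat}_\gamma$ (Definition 3.1), and we write $D=\sum_i\mathrm{fat}_\gamma(\mathcal F_i)$. Attias and Kontorovich proved an upper bound of $O(D\ln^2D)$ for several natural rules, among them the max-min rule. They posed as an open problem whether
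$$\mathrm{fat}_\gamma\big(G(\mathcal F_1,\dots,\mathcal F_k)\big)=O(D\ln k).\tag{1}$$

Their proof turns each $\mathcal F_i$ into a partial concept class and counts the members of a disambiguation. Inserting the sharper disambiguation bound of Høgsgaard, Larsen and Zou (2026) improves the result to $O(D\ln^2k)$. This route cannot give a single logarithm, because disambiguations of polynomial size need not exist (Alon et al., 2021). Our results are the following.

**Upper bound for max-min aggregation.** For a maximum of $\ell$ minima, each over a subset of the $k$ classes, we prove the bound $O(D\ln(k\ell)\ln\ln(k\ell))$. The max-min rule of Attias and Kontorovich has disjoint subsets, so $\ell\le k$ and the bound is $O(D\ln k\ln\ln k)$. This falls short of (1) by the factor $\ln\ln k$, and we do not know whether that factor is needed. When the subsets have bounded size we obtain (1) exactly.

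**One-sided compression of partial concepts.** Consider a partial concept from a class of VC dimension $d$ on $n$ points. From random positive examples and only $O(d\ln\ln(n/d))$ chosen negative examples, we reconstruct a set that contains *every* negative point and only a small fraction of the positive points. In a max-min rule one positive example serves many classes at once, which makes this description cheaper than a disambiguation.

**Lower bound for every shape of max-min rule.** For every way of splitting the $k$ classes into groups of equal size, the dimension can be $\Omega(D\ln k)$. This follows quickly from the known lower bound for maxima. The worst-case dimension of max-min aggregation is therefore $D(\ln k)^{1+o(1)}$.

## 2 Related Work

The upper bound for combinations of VC classes goes back to Blumer et al. (1989) and Baum and Haussler (1989). Eisenstat and Angluin (2007) showed that it is tight, and Csikós, Mustafa and Kupavskii (2019) showed that it is tight for halfspaces.

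The fat-shattering dimension is due to Kearns and Schapire (1994), and Alon et al. (1997) proved that it characterizes uniform convergence. Attias, Kontorovich and Mansour (2019) stated (1) for the maximum, but Attias and Kontorovich (2024) pointed out an error in the proof. Fefferman, Mitter and Narayanan (2016) bounded the dimension of max-min combinations of bounded linear functions, and Attias and Kontorovich sharpened that bound to a single logarithm. Max-min rules with overlapping groups represent continuous piecewise linear functions (Ovchinnikov, 2002).

A second line of bounds passes through covering numbers and pays in the scale. Using the entropy estimate of Rudelson and Vershynin (2006), Theorem 2 of Attias and Kontorovich gives $O\big(\sum_i\mathrm{fat}_{c\varepsilon\gamma}(\mathcal F_i)\ln^{1+\varepsilon}(Rk/\gamma)\big)$ for classes with values in $[-R,R]$. This says nothing in terms of $D$, since $\mathrm{fat}_{c\varepsilon\gamma}$ can be infinite when $\mathrm{fat}_\gamma$ is finite.

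Partial concept classes were studied systematically by Alon et al. (2021). Recent work on learning at the optimal scale, approximate disambiguation and agnostic learning of partial classes includes Aiyer et al. (2026), Alon et al. (2026) and Zou (2026).

## 3 Summary of Results

This section states our results and outlines their proofs. Throughout, $\mathrm{Ln}(x)=\max\{2,\ln x\}$. Standard notions for partial concept classes are recalled in Appendix A. We start with the complexity measure and the aggregation rules.

**Definition 3.1 (Fat-shattering dimension).** A class $\mathcal F\subseteq\mathbb R^{\mathcal X}$ *$\gamma$-shatters* a finite set $X\subseteq\mathcal X$ with witness $\rho:X\to\mathbb R$ if for every $y\in\{0,1\}^X$ there is $f\in\mathcal F$ such that

- $f(x)\ge\rho(x)+\gamma$ whenever $y_x=1$, and
- $f(x)\le\rho(x)-\gamma$ whenever $y_x=0$.

The largest size of such a set is $\mathrm{fat}_\gamma(\mathcal F)$.

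**Definition 3.2 (Max-min rule).** A *max-min rule* with $\ell$ groups is a map
$$G(z_1,\dots,z_k)=\max_{a\in[\ell]}\ \min_{i\in I_a}z_i,$$
where $I_1,\dots,I_\ell$ are nonempty subsets of $[k]$ that may overlap. Its *width* is $w=\max_a|I_a|$.

Our main result is the following.

**Theorem 3.3.** *There is a universal constant $C$ such that the following holds. Let $\gamma>0$, let $\mathcal F_1,\dots,\mathcal F_k\subseteq\mathbb R^{\mathcal X}$, and let $D=\sum_i\mathrm{fat}_\gamma(\mathcal F_i)$. Every max-min rule $G$ with $\ell$ groups and width $w$ satisfies*
$$\mathrm{fat}_\gamma\big(G(\mathcal F_1,\dots,\mathcal F_k)\big)\le C\,D\,\mathrm{Ln}(k\ell)\,\mathrm{Ln}\big(\min\{w,\mathrm{Ln}(k\ell)\}\big).$$

If $\ell$ is polynomial in $k$, the bound is $O(D\ln k\ln\ln k)$. If $w$ is bounded, there are at most $k^w$ distinct groups and the bound is $O(D\ln k)$. Negating all functions gives the same statement for min-max rules. The theorem does not improve on earlier bounds for rules that need exponentially many groups, such as the median.

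We outline the argument here and give the full proof in Appendix B.1.

**Proof overview of Theorem 3.3.** Suppose that $n$ points are shattered. Comparing with the witness turns each $\mathcal F_i$ into a partial concept class. Each labeling $y$ is then produced by a tuple $(h_1,\dots,h_k)$ of partial concepts. At a point labeled $1$, some group consists entirely of ones. At a point labeled $0$, every group contains a zero.

We assign short messages to at least half of the labelings, so that labelings with equal messages are within Hamming distance $n/10$. This forces the message length to be $\Omega(n)$.

For rules of small width $q$, the message is a net. Conjunctions of at most $q$ concepts form a partial class of VC dimension $O(D\,\mathrm{Ln}\,q)$. Hence $O(D\,\mathrm{Ln}\,q)$ of the satisfied conjunctions suffice to prevent most of the others from being falsified.

For wide rules we first reduce the width. Suppose the message determines, for each $i$, a set $\Gamma_i$ containing all zeros of $h_i$. Then class $i$ cannot falsify a group at any point outside $\Gamma_i$, for any labeling with that message, and we may drop it from the groups there. We construct such sets so that the satisfied groups retain only $O(\ln^2(k\ell))$ members on average.

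The width reduction is the main new step, and we state it separately.

**Definition 3.4 (Envelope).** An *envelope* of a partial concept $h:X\to\{0,1,\ast\}$ is a set $\Gamma\subseteq X$ with $h^{-1}(0)\subseteq\Gamma$.

In the next theorem, $\perp$ is a dummy symbol outside $X$.

**Theorem 3.5.** *Let $\mathcal H$ be a partial concept class of VC dimension at most $d$ on a set $X$ of size $n$, where $d\ge1$. Let $1\le m\le n$, let $\Lambda\ge\mathrm{Ln}(e(1+n/d))$, and let $J=\lceil\log_2\Lambda\rceil$. There is a map $\mathrm{Env}$, depending only on $\mathcal H,d,m$ and $J$, with the following property.*

*For every $h\in\mathcal H$ and every sequence $S\in(h^{-1}(1)\cup\{\perp\})^{2mJ}$, one can choose sets $Z_1,\dots,Z_J\subseteq h^{-1}(0)$, each of size at most $2d$, so that $\Gamma_h(S)=\mathrm{Env}(S,Z_1,\dots,Z_J)$ is an envelope of $h$. With these choices, every distribution $\mu$ on $h^{-1}(1)\cup\{\perp\}$ satisfies*
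$$\mathbb E_{S\sim\mu^{2mJ}}\big[\mu(\Gamma_h(S))\big]\le\frac{2200\,d\,\Lambda^2}{m}.$$

For a single class, the positive sample $S$ is expensive to describe. In Theorem 3.3, however, naming the satisfied group at one random point costs $\ln(\ell+1)$ and supplies a draw for all $k$ classes. Only the few negative examples are paid for class by class. The full proof of Theorem 3.5 is in Appendix B.2.

**Proof overview of Theorem 3.5.** We measure a version space by the number of sets that it shatters *inside the positive sample*. This count is about $(m/d)^d$ at most, however large the domain is. As long as some zero of $h$ would divide it by more than about $\sqrt{m/d}$, we record that zero. This happens at most $2d$ times. The envelope consists of the points at which a zero would no longer have such an effect.

Now take a positive point $x$ in the envelope. A fair share of the shattered sets survive the label $0$ at $x$. Each of them is either destroyed by the label $1$ at $x$, or stays shattered when $x$ is added to it. We average the logarithm of the count along a path on which both effects telescope. Two martingale bounds, run in opposite directions, then show that a random positive point rarely has either effect.

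One round therefore replaces $m\mu(\Gamma)/d$ by $O(\Lambda)$ times its square root. Repeating the construction inside the current envelope reaches $O(\Lambda^2)$ after $\log_2\Lambda$ rounds.

Counting shattered sets goes back to Pajor (1985), and Alon et al. (2021) used this count over the whole domain to disambiguate partial classes. The martingale step is of the kind used in online-to-batch conversions (Littlestone, 1989; Aden-Ali et al., 2023). Describing a superset by a small fingerprint is the pattern of the container method (Balogh, Morris and Samotij, 2015; Saxton and Thomason, 2015). What is new is to restrict the count to a positive sample, so that its range shrinks from round to round while all zeros stay covered.

Finally, the factor $\ln k$ is needed for every shape of rule.

**Theorem 3.6.** *There is a universal constant $c>0$ such that the following holds. Let $\gamma>0$, $d\ge5$ and $k=\ell w\ge2$, and let $G$ be the max-min rule with $\ell$ disjoint groups of size $w$. There are classes with $\mathrm{fat}_\gamma(\mathcal F_i)\le d$ for all $i$ and*
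$$\mathrm{fat}_\gamma\big(G(\mathcal F_1,\dots,\mathcal F_k)\big)\ge c\,dk\ln k.$$

**Proof overview of Theorem 3.6.** One of $\ell$ and $w$ is at least $\sqrt k$. We use the known lower bound for maxima at that level of the rule, and use the other level to place independent copies side by side. The details are in Appendix C.

## A Definitions

A *partial concept class* on $X$ is a set $\mathcal H\subseteq\{0,1,\ast\}^X$. It *shatters* $A\subseteq X$ if every element of $\{0,1\}^A$ is the restriction of a member of $\mathcal H$. Thus a nonempty class shatters the empty set, and the empty class shatters nothing. The *VC dimension* is the largest size of a shattered set.

A *disambiguation* of $\mathcal H$ is a class $\overline{\mathcal H}\subseteq\{0,1\}^X$ that contains, for each $h\in\mathcal H$, a function agreeing with $h$ wherever $h\ne\ast$.

For $V\subseteq\mathcal H$, $x\in X$ and $b\in\{0,1\}$, we write $V[x\to b]=\{g\in V:g(x)=b\}$.

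We write $\binom N{\le d}=\sum_{j\le d}\binom Nj$. For integers $N\ge0$ and $d\ge1$,
$$\binom N{\le d}\le\binom{N+d}{d}\le\big(e(1+N/d)\big)^d.\tag{2}$$

**Definition A.1 (Conjunction class).** Let $\mathcal H_1,\dots,\mathcal H_k$ be partial classes on $X$, and let $q\ge1$ be an integer. A *query* is a pair $(x,K)$ with $x\in X$, $K\subseteq[k]$ and $|K|\le q$. A tuple $\mathbf h=(h_1,\dots,h_k)\in\prod_i\mathcal H_i$ defines the following partial concept on queries:
$$c_{\mathbf h}(x,K)=\begin{cases}1&\text{if }h_i(x)=1\text{ for all }i\in K,\\0&\text{if }h_i(x)=0\text{ for some }i\in K,\\ \ast&\text{otherwise.}\end{cases}$$
The class of all $c_{\mathbf h}$ is denoted $\mathcal C_q$.

## B Upper Bounds

### B.1 Proof of Theorem 3.3

The proof uses Theorem 3.5 and two lemmas, which are proved at the end of this subsection.

**Lemma B.1.** *If the VC dimensions of $\mathcal H_1,\dots,\mathcal H_k$ sum to at most $D$, where $D\ge1$, then $\mathcal C_q$ has VC dimension at most $12D\,\mathrm{Ln}(q)$.*

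**Lemma B.2.** *Let $\mathcal C$ be a partial class of VC dimension at most $v$, where $v\ge1$ is an integer, and let $P$ be a finite subset of its domain. There is $T\subseteq P$ with $|T|\le10^5v$ such that every $c\in\mathcal C$ that equals $1$ on all of $T$ has at most $|P|/40$ zeros in $P$.*

**Proof of Theorem 3.3.** We may assume $D<\infty$. Let $X$ be a set of size $n\geq1$ that is $\gamma$-shattered by $G(\mathcal F_1,\dots,\mathcal F_k)$ with witness $\rho$.

*Reduction to partial classes.* Map each $f\in\mathcal F_i$ to the partial concept on $X$ that is $1$ where $f\ge\rho+\gamma$, is $0$ where $f\le\rho-\gamma$, and is $\ast$ elsewhere. The resulting class $\mathcal H_i$ has VC dimension at most $d_i=\mathrm{fat}_\gamma(\mathcal F_i)$.

Set $I_0=\emptyset$. Since $X$ is shattered, for each $y\in\{0,1\}^X$ we can fix a tuple $\mathbf h^y\in\prod_i\mathcal H_i$ and a map $a^y:X\to\{0,\dots,\ell\}$ with the following properties.

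- **(C1)** If $y_x=1$, then $a^y(x)\ge1$ and $h_i^y(x)=1$ for all $i\in I_{a^y(x)}$.
- **(C2)** If $y_x=0$, then $a^y(x)=0$, and for every $a\in[\ell]$ some $i\in I_a$ has $h^y_i(x)=0$.

Applying these to two labelings that differ at a point shows that some $d_i\ge1$, so $D\ge1$. We may assume $n\ge D$, as otherwise there is nothing to prove. Define
$$\Lambda=\ln(9k\ell n/D)\ge2.$$

*Reducing the width.* We assign to each $y$ a *first message* that determines envelopes $\Gamma_i^y$ of $h^y_i$ for all $i\in[k]$. Given these envelopes, let
$$K^y(x)=\{i\in I_{a^y(x)}:x\in\Gamma_i^y\}.$$
For an integer $q$ chosen below, call $y$ *good* if $|K^y(x)|>q$ for at most $n/40$ points $x$.

If $w\le\Lambda$, the first message is empty, $\Gamma_i^y=X$ and $q=w$. Every $y$ is then good.

Suppose instead that $w>\Lambda$. If $d_i=0$, let $\Gamma^y_i$ be the set of points at which some member of $\mathcal H_i$ is $0$. No member of $\mathcal H_i$ is $1$ at such a point, so $i$ lies in no set $K^y(x)$. For the remaining indices put $d_i'=\max\{d_i,\lfloor D/k\rfloor\}$. Then $d'_i\ge D/(2k)$ and $\sum_id_i'\le2D$. In particular $e(1+n/d_i')\le e^\Lambda$.

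Let $J=\lceil\log_2\Lambda\rceil$, and draw one sequence $S$ of $2DJ$ independent uniform points of $X$. Form $S_i^y$ from $S$ by replacing each entry $x$ that has $i\notin I_{a^y(x)}$ by $\perp$. By (C1), $S^y_i$ is an i.i.d. sample from a distribution $\mu_i^y$ on $(h_i^y)^{-1}(1)\cup\{\perp\}$. For $\Gamma\subseteq X$,
$$\mu^y_i(\Gamma)=\frac1n\big|\{x\in\Gamma:i\in I_{a^y(x)}\}\big|.$$
Apply Theorem 3.5 to $\mathcal H_i$ with $d=d_i'$ and $m=D$, and let $\Gamma_i^y=\Gamma_{h_i^y}(S_i^y)$. For every $y$,
$$\mathbb E_S\Big[\frac1n\sum_{x\in X}|K^y(x)|\Big]=\sum_{i:\,d_i\ge1}\mathbb E_S\big[\mu_i^y(\Gamma_i^y)\big]\le4400\Lambda^2.$$
We can therefore fix $S$ so that the average of $\frac1n\sum_x|K^y(x)|$ over all $y$ is at most $4400\Lambda^2$. Let $q=\lceil352000\Lambda^2\rceil$. By Markov's inequality, first over $y$ and then over $x$, at least half of the labelings are good.

The first message of $y$ lists the values of $a^y$ on $S$, together with the sets $Z_1,\dots,Z_J$ for each class with $d_i\ge1$. Since $S$ is fixed, it determines every $S_i^y$ and every $\Gamma^y_i$. By (2), the number of first messages is at most
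$$(\ell+1)^{2DJ}\prod_{i:\,d_i\ge1}\binom n{\le2d_i'}^J\le e^{6DJ\Lambda}.$$

*Choosing a net.* In both cases, for a good $y$ define the set of queries
$$P^y=\{(x,K^y(x)):y_x=1,\ |K^y(x)|\le q\}.$$
By (C1), $c_{\mathbf h^y}$ equals $1$ on $P^y$. Let $v=\lceil12D\,\mathrm{Ln}(q)\rceil$ and $N=10^5v$. By Lemmas B.1 and B.2 there is $T^y\subseteq P^y$ of size at most $N$ such that every member of $\mathcal C_q$ that equals $1$ on $T^y$ has at most $n/40$ zeros in $P^y$.

The *second message* of $y$ is the set of pairs $(x,a^y(x))$ with $(x,K^y(x))\in T^y$. Together with the first message, it determines $T^y$. By (2) and $N\ge D$, there are at most $\binom{n\ell}{\le N}\le e^{N\Lambda}$ second messages.

*Counting.* Let $y$ and $y'$ be good labelings with the same two messages. They have the same envelopes, and $T^y=T^{y'}$. Thus $c_{\mathbf h^{y'}}$ equals $1$ on $T^y$, so it has at most $n/40$ zeros in $P^y$.

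Consider a point $x$ with $y_x=1$ and $y'_x=0$. By (C2), some $i\in I_{a^y(x)}$ has $h_i^{y'}(x)=0$. Then $x\in\Gamma_i^{y'}=\Gamma_i^y$, and so $i\in K^y(x)$. Hence either $|K^y(x)|>q$, or $(x,K^y(x))$ is a zero of $c_{\mathbf h^{y'}}$ in $P^y$. There are at most $n/20$ such points.

By symmetry, $y$ and $y'$ differ in at most $n/10$ points. A Hamming ball of radius $n/10$ has at most $2^{n/2}$ elements, since the binary entropy of $1/10$ is less than $1/2$. Writing $M$ for the number of pairs of messages, we get $2^{n-1}\le2^{n/2}M$, and so $n\le2+3\ln M$.

If $w\le\Lambda$, then $\ln M=O(D\Lambda\,\mathrm{Ln}(w))$. Otherwise $J$ and $\mathrm{Ln}(q)$ are both $O(\mathrm{Ln}(\Lambda))$, so $\ln M=O(D\Lambda\,\mathrm{Ln}(\Lambda))$. For a universal constant $C_1\geq1$ we conclude that
$$n/D\le C_1\Lambda\,\mathrm{Ln}(\min\{w,\Lambda\}).\tag{3}$$
In particular $n/D\le C_1\Lambda^2$, which gives $\Lambda\le\ln(9C_1k\ell)+2\ln\Lambda$. Since $2\ln\Lambda\le2\Lambda/e$, it follows that $\Lambda=O(\mathrm{Ln}(k\ell))$. Substituting this into (3) proves the theorem. $\square$

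We now prove the two lemmas.

**Proof of Lemma B.1.** Suppose that $v$ queries are shattered. Let $X_i$ be the set of points $x$ such that one of these queries is $(x,K)$ with $i\in K$. Then $\sum_i|X_i|\le qv$.

For $V\subseteq\mathcal H_i$, let $s_i(V)$ be the number of subsets of $X_i$ shattered by $V$. For $x\in X_i$ we have the standard inequality (Pajor, 1985; Alon et al., 2021)
$$s_i(V[x\to0])+s_i(V[x\to1])\le s_i(V).\tag{4}$$
Indeed, neither restriction shatters a set containing $x$, and if both shatter $A$, then $V$ shatters both $A$ and $A\cup\{x\}$.

We claim that for all $V_i\subseteq\mathcal H_i$ and any $j$ of the queries, the tuples in $\prod_iV_i$ produce at most $(3/2)^j\prod_is_i(V_i)$ patterns in $\{0,1\}^j$. This is clear if $j=0$ or if some $V_i$ is empty. Otherwise we use induction on $j$. Pick one of the queries $(x,K)$ and put
$$\varepsilon_i=\frac{s_i(V_i[x\to0])}{s_i(V_i)},\qquad E=\sum_{i\in K}\varepsilon_i,\qquad \Pi=(3/2)^{j-1}\prod_is_i(V_i).$$

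A tuple that answers $1$ has $h_i\in V_i[x\to1]$ for every $i\in K$. By (4) and induction, these tuples produce at most $\prod_{i\in K}(1-\varepsilon_i)\Pi\le e^{-E}\Pi$ patterns.

A tuple that answers $0$ has $h_i\in V_i[x\to0]$ for some $i\in K$. Summing over $i$, these tuples produce at most $E\Pi$ patterns. They also produce at most $\Pi$ patterns, by induction applied to the unrestricted classes. The claim follows because $e^{-E}+\min\{E,1\}\le1+1/e<3/2$.

Taking $j=v$ and $V_i=\mathcal H_i$, and using (2), we obtain
$$(4/3)^v\le\prod_is_i(\mathcal H_i)\le\binom{qv}{\le D}\le\big(e(1+qv/D)\big)^D.$$
With $z=v/D$ this gives $z\ln(4/3)\le1+\ln q+\ln(1+z)$. Since $\ln(1+z)\le z/10+1.41$, we get $z\le13+5.4\ln q\le12\,\mathrm{Ln}(q)$. $\square$

For Lemma B.2 we use the following published bound. Because it depends on $n$ only through $n/d$, it yields a net of size linear in the dimension.

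**Lemma B.3 (Høgsgaard, Larsen and Zou, 2026, Appendix B.2).** *A partial class of VC dimension $d\ge1$ on $n\geq1$ points has a disambiguation $\overline{\mathcal H}$ with $\ln|\overline{\mathcal H}|\le2d\,\mathrm{Ln}^2(en/d)$.*

The bound is nondecreasing in $d$ and in $n$, and a class of dimension $0$ is disambiguated by a single function. We may therefore apply it with upper bounds on both parameters.

**Proof of Lemma B.2.** We use the double sampling argument of Haussler and Welzl (1987). Assume $P\neq\emptyset$. Let $N=10^5v$, and let $T$ and $T'$ be independent sequences of $N$ independent uniform elements of $P$.

Let $\mathcal E$ be the event that some $c\in\mathcal C$ equals $1$ on all of $T$ and $0$ on at least $N/80$ entries of $T'$. If $T$ fails the conclusion of the lemma, then by a Chernoff bound $\mathcal E$ has conditional probability at least $1-e^{-N/320}\ge1/2$. So $T$ fails with probability at most $2\,\mathbb P[\mathcal E]$.

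Fix the $2N$ points, and swap the $t$-th entries of $T$ and $T'$ with probability $1/2$, independently for each $t$. This preserves the joint distribution. Take a disambiguation of $\mathcal C$ on these points from Lemma B.3. If $\mathcal E$ occurs, then a member of the disambiguation witnesses it. A fixed member does so with probability at most $2^{-N/80}$, because at least $N/80$ pairs must each have their only zero sent to $T'$. Hence
$$2\,\mathbb P[\mathcal E]\le2\exp\big(2v\ln^2(2e\cdot10^5)\big)\,2^{-1250v}\le2e^{350v-866v}<1.$$
So some $T$ satisfies the conclusion. $\square$

### B.2 Proof of Theorem 3.5

We derive the theorem from a lemma describing one round, and then prove the lemma. The parameters $\mathcal H,d,n,m$ and $\Lambda$ are those of Theorem 3.5.

**Lemma B.4.** *There is a map $\mathrm{Env}_1$, depending only on $\mathcal H,d$ and $m$, with the following property. For every $h\in\mathcal H$ and $S\in(h^{-1}(1)\cup\{\perp\})^{2m}$, one can choose $Z=Z(h,S)\subseteq h^{-1}(0)$ with $|Z|\le2d$ so that $\mathrm{Env}_1(S,Z)$ is an envelope of $h$. With these choices, every distribution $\mu$ on $h^{-1}(1)\cup\{\perp\}$ satisfies*
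$$\mathbb E_{S\sim\mu^{2m}}\big[\mu(\mathrm{Env}_1(S,Z))\big]\le\frac{27d\Lambda}{m}\sqrt{1+\frac{m\,\mu(X)}{d}}.$$

**Proof of Theorem 3.5.** Split $S$ into $J$ blocks of length $2m$, and let $\Gamma_0=X$. For $j=1,\dots,J$, let $S_j$ be the $j$-th block with every entry outside $\Gamma_{j-1}$ replaced by $\perp$, and put
$$\Gamma_j=\Gamma_{j-1}\cap\mathrm{Env}_1(S_j,Z_j).$$
Define $\mathrm{Env}(S,Z_1,\dots,Z_J)=\Gamma_J$. Given $h$, we choose $Z_j=Z(h,S_j)$. Every $\Gamma_j$ is then an envelope of $h$.

Now let $S\sim\mu^{2mJ}$. Conditioned on the first $j-1$ blocks, $S_j$ is an i.i.d. sample from the distribution $\mu_j$ obtained from $\mu$ by moving all mass outside $\Gamma_{j-1}$ to $\perp$. We have $\mu_j(X)=\mu(\Gamma_{j-1})$ and $\mu_j(\mathrm{Env}_1(S_j,Z_j))=\mu(\Gamma_j)$.

Put $u_j=1+(m/d)\,\mathbb E[\mu(\Gamma_j)]$. Lemma B.4 and Jensen's inequality give
$$u_j\le1+27\Lambda\sqrt{u_{j-1}}\le28\Lambda\sqrt{u_{j-1}}.$$
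By induction, $u_J\le(28\Lambda)^2u_0^{2^{-J}}$. Since $u_0\le1+n/d\le e^\Lambda$ and $2^J\ge\Lambda$, we obtain $u_J\le784e\Lambda^2\le2200\Lambda^2$, as required. $\square$

**Proof of Lemma B.4.** Extend every $g\in\mathcal H$ by $g(\perp)=1$, and write $S=(o_1,\dots,o_m,r_1,\dots,r_m)$.

We say that $V\subseteq\mathcal H$ shatters an index set $A\subseteq[m]$ if for each $\sigma\in\{0,1\}^A$ some $g\in V$ has $g(r_t)=\sigma_t$ for all $t\in A$. The points indexed by a shattered set are distinct and differ from $\perp$, so there are at most $d$ of them. Let $\nu$ be the number of indices $t$ with $r_t\ne\perp$, and put
$$Q=e(1+\nu/d).$$
By (2), any $V\subseteq\mathcal H$ shatters at most $Q^d$ index sets. Also $e\le Q\le e^\Lambda$, because $\nu\le m\le n$.

*The envelope.* For $Z\subseteq X$ and $t\in[m+1]$, define
$$V_t^Z=\{g\in\mathcal H:\ g=0\text{ on }Z,\ \ g(o_1)=\dots=g(o_{t-1})=1\}.$$
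For $t\in[m]$, let $\mathcal S_t^Z$ be the family of subsets of $\{t+1,\dots,m\}$ shattered by $V_t^Z$. With $\ln0=-\infty$, set
$$\Psi(Z)=\frac1m\sum_{t=1}^m\ln|\mathcal S_t^Z|,\qquad \mathrm{Env}_1(S,Z)=\Big\{x\in X:\Psi(Z\cup\{x\})\ge\Psi(Z)-\tfrac12\ln Q\Big\}.$$

If $Z\subseteq h^{-1}(0)$, then $h\in V_t^Z$ for all $t$, and therefore $0\le\Psi(Z)\le d\ln Q$. Start from $Z=\emptyset$. While some zero of $h$ lies outside $\mathrm{Env}_1(S,Z)$, add the first such point to $Z$, in a fixed order on $X$. Each addition lowers $\Psi$ by more than $\frac12\ln Q$. The process therefore stops after at most $2d$ additions, and at that time $\mathrm{Env}_1(S,Z)$ is an envelope of $h$. This defines $Z(h,S)$.

*Points in the envelope.* Fix $Z\subseteq h^{-1}(0)$. For $t\in[m]$ and $x\in X\cup\{\perp\}$, define two numbers in $[0,1]$:

- $\alpha_t^Z(x)$ is the fraction of sets in $\mathcal S^Z_t$ that are not shattered by $V_t^Z[x\to1]$;
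- $\beta_t^Z(x)$ is the fraction of sets in $\mathcal S_t^Z$ that are shattered by both $V_t^Z[x\to0]$ and $V_t^Z[x\to1]$.

For $x\in X$, the family $\mathcal S_t^{Z\cup\{x\}}$ consists of the sets in $\mathcal S_t^Z$ shattered by $V_t^Z[x\to0]$. Each of them is counted by $\alpha_t^Z(x)$ or by $\beta_t^Z(x)$. If $x\in\mathrm{Env}_1(S,Z)$, the inequality of arithmetic and geometric means therefore gives
$$\frac1m\sum_{t=1}^m\big(\alpha^Z_t(x)+\beta^Z_t(x)\big)\ \ge\ \frac1m\sum_{t=1}^m\frac{|\mathcal S_t^{Z\cup\{x\}}|}{|\mathcal S_t^Z|}\ \ge\ e^{\Psi(Z\cup\{x\})-\Psi(Z)}\ \ge\ Q^{-1/2}.$$

Let
$$A_Z=\sum_{t=1}^m\mathbb E_{x\sim\mu}[\alpha_t^Z(x)],\qquad B_Z=\sum_{t=1}^m\mathbb E_{x\sim\mu}[\beta_t^Z(x)],$$
and let $W$ be the maximum of $A_Z+B_Z$ over all $Z\subseteq h^{-1}(0)$ with $|Z|\le2d$. Integrating the previous inequality with respect to $\mu$ yields
$$\mu\big(\mathrm{Env}_1(S,Z(h,S))\big)\le\frac{\sqrt Q\;W}{m}.\tag{5}$$

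*Telescoping.* Fix a set $Z\subseteq h^{-1}(0)$ that does not depend on $S$, and drop the superscript $Z$. For $t\in[m+1]$, let $\tau_t$ be the number of subsets of $\{t,\dots,m\}$ shattered by $V_t$. Then $\tau_{m+1}=1$ and $\tau_1\le e^{d\Lambda}$.

Since $V_{t+1}=V_t[o_t\to1]$, we have
$$\tau_{t+1}=(1-\alpha_t(o_t))\,|\mathcal S_t|.$$
For $A\subseteq\{t+1,\dots,m\}$, the class $V_t$ shatters $A\cup\{t\}$ exactly when both $V_t[r_t\to0]$ and $V_t[r_t\to1]$ shatter $A$. Hence
$$\tau_t=(1+\beta_t(r_t))\,|\mathcal S_t|.$$
All these counts are positive, so
$$\sum_{t=1}^m\Big(\ln\frac1{1-\alpha_t(o_t)}+\ln\big(1+\beta_t(r_t)\big)\Big)=\ln\frac{\tau_1}{\tau_{m+1}}\le d\Lambda.$$
Using $\ln\frac1{1-\alpha}\ge\alpha$ and $\ln(1+\beta)\ge\beta/2$, we conclude that for every sample
$$\sum_t\alpha_t(o_t)\le d\Lambda\qquad\text{and}\qquad\sum_t\beta_t(r_t)\le2d\Lambda.\tag{6}$$

*From the sample to the distribution.* Let $\xi_1,\dots,\xi_m\in[0,1]$ be adapted to a filtration, and let $\bar\xi_t$ be the conditional mean of $\xi_t$ given the past. Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$, the conditional mean of $e^{\bar\xi_t/2-\xi_t}$ is at most $1$. Therefore
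$$\mathbb E\exp\Big(\sum_t\big(\bar\xi_t/2-\xi_t\big)\Big)\le1.\tag{7}$$

The functions $\alpha_t$ and $\beta_t$ depend only on $o_1,\dots,o_{t-1}$ and $r_{t+1},\dots,r_m$. We apply (7) twice.

- Condition on all the $r_t$ and reveal $o_1,\dots,o_m$ in this order. The conditional mean of $\alpha_t(o_t)$ is $\mathbb E_{x\sim\mu}[\alpha_t(x)]$. So (6) and (7) give $\mathbb E[e^{A_Z/2}]\le e^{d\Lambda}$.
- Condition on all the $o_t$ and reveal $r_m,\dots,r_1$ in this order. The conditional mean of $\beta_t(r_t)$ is $\mathbb E_{x\sim\mu}[\beta_t(x)]$. So (6) and (7) give $\mathbb E[e^{B_Z/2}]\le e^{2d\Lambda}$.

By the Cauchy–Schwarz inequality, $\mathbb E[e^{(A_Z+B_Z)/4}]\le e^{3d\Lambda/2}$. By (2), the maximum defining $W$ ranges over at most $e^{2d\Lambda}$ sets. Summing over them gives $\mathbb E[e^{W/4}]\le e^{7d\Lambda/2}$.

The function $\ln^2$ is concave on $[e,\infty)$, and $d\Lambda\ge2$. Jensen's inequality thus yields
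$$\mathbb E\big[(1+W/4)^2\big]\le\ln^2\mathbb E\big[e^{1+W/4}\big]\le(4d\Lambda)^2,$$
so $\mathbb E[W^2]\le(16d\Lambda)^2$.

Finally, $\mathbb E[Q]=e(1+m\mu(X)/d)$. Applying the Cauchy–Schwarz inequality to (5), we get
$$\mathbb E\big[\mu(\mathrm{Env}_1(S,Z(h,S)))\big]\le\frac{16\sqrt e\;d\Lambda}{m}\sqrt{1+\frac{m\,\mu(X)}d}.$$
Since $16\sqrt e<27$, the lemma follows. $\square$

## C Lower Bounds

### C.1 Proof of Theorem 3.6

We use Theorem 8 of Attias and Kontorovich (2024). For $d\ge5$, the affine functions on $\mathbb R^{d-1}$ have fat-shattering dimension $d$ at every scale. Their $p$-fold maxima have dimension at least $c_0\,dp\ln p$, for a universal constant $c_0>0$.

**Proof of Theorem 3.6.** Let $p=\max\{\ell,w\}\ge\sqrt k$. Let $Y$ be a set of size at least $c_0dp\ln p$ that is $\gamma$-shattered by $p$-fold maxima of affine functions. Restrict the affine functions to $Y$, subtract the witness, and clip the values to $[-\gamma,\gamma]$. Call the resulting class $\mathcal F$.

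The $p$-fold maxima of $\mathcal F$ realize every vector in $\{-\gamma,\gamma\}^Y$. A set that is $\gamma$-shattered by $\mathcal F$ must have witness $0$, so it was also shattered before clipping. Thus $\mathrm{fat}_\gamma(\mathcal F)\le d$.

Index the $k$ classes by pairs $(a,b)\in[\ell]\times[w]$, so that $G(z)=\max_a\min_bz_{a,b}$.

If $p=\ell$, take the domain $Y\times[w]$. Let $\mathcal F_{a,b}$ consist of the functions that equal some $f_{a,b}\in\mathcal F$ on $Y\times\{b\}$ and equal $\gamma$ elsewhere. The aggregated value at $(x,b)$ is $\max_af_{a,b}(x)$.

If $p=w>\ell$, take the domain $Y\times[\ell]$. Let $\mathcal F_{a,b}$ consist of the functions that equal $-f_{a,b}$ on $Y\times\{a\}$ for some $f_{a,b}\in\mathcal F$, and equal $-\gamma$ elsewhere. The aggregated value at $(x,a)$ is $-\max_bf_{a,b}(x)$.

In both cases each class is constant outside one copy of $Y$, so its dimension is at most $d$. Different copies of $Y$ are controlled by disjoint sets of classes, so the whole domain is $\gamma$-shattered with witness $0$. Its size is
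$$\frac kp\,|Y|\ \ge\ c_0\,dk\ln p\ \ge\ \frac{c_0}2\,dk\ln k.\qquad\square$$
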